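# Asymptotic efficiency and the limits of robustness in dose-finding with continuous outcomes of unknown shape

Claude

*Autonomous unpublished manuscript*

## SUMMARY

When toxicity is defined by a biomarker crossing a threshold, dose-finding can gain efficiency by using the measurement itself. The usual route is to specify the noise distribution. We determine how much of the gain survives when that distribution is unknown, and what the gain costs when the model is false. Toxicity is assumed to increase with dose, and the maximum tolerated dose to be unique. Designs for $n$ patients are compared by the expected number treated at other doses, given a selection error of about $\exp\{-L(n)\}$, where $\log n\le L(n)=o(n)$. We construct a single design with three properties. First, if the doses differ only in location and scale, and the noise density satisfies a regularity condition, it matches to first order the best design that knows the noise distribution. Secondly, it remains consistent for arbitrary continuous distributions whose shape changes with dose. Thirdly, for regular densities its error exponent is at least $\min(1,\rho)$ times the nominal one, where $\rho>0$ is an explicit ratio of Kullback–Leibler divergences, and no design that is efficient for all regular noise distributions achieves a factor above $\rho$. All results are asymptotic in $n$ with the outcome distributions held fixed.

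*Some key words:* Adaptive inference; Dichotomized data; Heteroscedasticity; Maximum tolerated dose; Model misspecification; Rank test; Virtual sample.

## 1. INTRODUCTION

A phase I trial seeks the dose, among a few ordered levels, whose toxicity probability is closest to a target. Standard designs such as the continual re-assessment method (O'Quigley et al., 1990) record only whether each patient had a toxicity, even when that indicator comes from thresholding a laboratory value. Cheung & Elkind (2010) showed how to use the value itself. They modelled it as $M(k)+\sigma(k)\epsilon$ at dose $k$, with $M$ and $\sigma$ unspecified, and ran a stochastic approximation on virtual observations. Their recursion needs the distribution $G$ of $\epsilon$, and its convergence is proved for a tuning constant in a range that depends on the unknown curve. Their robustness result covers a misspecified $G$ when the curve is steep enough and a mean-variance relationship holds. Cheung (2010) reviews this approach. Later work on continuous outcomes includes a simulation benchmark (Mozgunov et al., 2020) and flexible Bayesian models for the dose-response curve (Lee, 2026).

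Two questions remain. Can the whole advantage of the continuous measurement be obtained without knowing $G$? And if no common $G$ exists, for instance because high doses produce a heavier tail, how much reliability must a design give up for having pursued that advantage? There is reason for pessimism. At a single dose, a location-scale model with unknown $G$ is no restriction at all, and the observed toxicity rate is already an efficient estimator.

In this article we answer both questions to first order, for regular densities. Ignorance of $G$ costs nothing, even though the scale varies freely with dose: one design attains the known-$G$ lower bound for every regular $G$. Failure of the location-scale model can have an unavoidable cost, which we compute at each regular scenario. The same design incurs no more than this cost, at all such scenarios simultaneously.

Our criterion reflects the conflict between treatment and experimentation described by Azriel et al. (2011). Its lower bound follows Lai & Robbins (1985), Burnetas & Katehakis (1996) and Graves & Lai (1997). Bandit analyses of dose-finding treat binary, normal or sub-Gaussian responses with a target for the mean (Garivier et al., 2017; Aziz et al., 2021; Cheshire et al., 2021).

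Our efficiency result is a sequential counterpart of adaptive estimation (Bickel, 1982). Its closest predecessor is Chan (2020), who built on Baransi et al. (2014) and used the large sample from a leading arm to calibrate comparisons with its challengers. We borrow that idea. Chan obtained efficiency for maximizing the mean in an unspecified one-parameter exponential family and, when the scales are unknown, for normal rewards.

The closest predecessor of our robustness result is Fan & Glynn (2021). They showed that ratios of divergences govern the regret tails of efficient bandit algorithms, that misspecification can make the regret polynomial, and that extra exploration gives a margin of safety. Our converse uses the same kind of change of measure. The main contribution here is the matching construction, which is efficient over an infinite-dimensional model and also attains the converse bound outside it.

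## 2. DOSE-FINDING WITH VIRTUAL SAMPLES

### 2.1. Problem formulation

Patients are treated one at a time at doses in $\{1,\ldots,K\}$, where $K\ge2$. Given the past, a patient treated at dose $k$ yields a measurement with distribution $F_k$, and has a toxicity if it exceeds $t_0$. Write $\pi(H)=1-H(t_0)$ for any distribution function $H$, and $\pi_k=\pi(F_k)$. The target is $p\in(0,1)$.

A *scenario* is a vector $F=(F_1,\ldots,F_K)$ of continuous distributions such that $0<\pi_1<\cdots<\pi_K<1$ and $|\pi_k-p|$ has a unique minimizer $v$, the maximum tolerated dose.

If $Y\sim P$ and $\theta=(a,b)\in\mathbb R\times(0,\infty)$, let $P^\theta$ be the distribution of $a+bY$. We call it a *copy* of $P$. Let $\mathcal L(G)$ be the set of scenarios whose components are all copies of $G$, and let $\mathcal L$ be the union of these sets over all continuous $G$. Thus $\mathcal L(G)$ is the model of Cheung & Elkind (2010) without moment assumptions, and $\mathcal L$ is that model with $G$ unknown.

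A scenario is *regular* if each $F_k$ has a positive continuous density $f_k$ with $|y|f_k(y)$ bounded, and
$$
\int\sup_{|a|\le C,\ 0\le b\le C}|\log f_k(a+by)|\,dF_j(y)<\infty \tag{1}
$$
for all $j,k$ and $C>0$. A distribution $G$ is regular if these conditions hold with every $F_k$ replaced by $G$, and then every scenario in $\mathcal L(G)$ is regular. The normal, logistic, $t$ and Gumbel distributions are regular. So is any scenario whose doses carry a combination of normal, logistic and $t_5$ shapes.

A design specifies, for each $n$, a possibly randomized sequential assignment rule and a recommendation $\hat v$. If $N_k$ patients receive dose $k$, define
$$
e_n(F)=\mathrm{pr}_F(\hat v\ne v),\qquad R_n(F)=\sum_{k\ne v}E_F(N_k).
$$
Fix a nondecreasing function $L$ with $L(n)\ge\log n$ and $L(n)/n\to0$. A design has *level $L$* on a class of scenarios if $\liminf_n\{-\log e_n(F)\}/L(n)\ge1$ for every $F$ in the class.

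The choice $L(n)=\log n$ covers the classical allocation problem. Indeed, if $R_n=o(n^\varepsilon)$ for all $\varepsilon>0$, recommending a most frequently used dose gives $e_n\le KR_n/n$, and hence level $\log n$.

The *rival* of dose $j$ is $j'=j+1$ if $\pi_j<p$ and $j<K$, and is $j'=j-1$ if $\pi_j>p$ and $j>1$. Otherwise $j$ has no rival. Every $j\ne v$ has a rival, namely its neighbour in the direction of $v$, and $|\pi_{j'}-p|<|\pi_j-p|$.

Let $D$ denote Kullback–Leibler divergence, and let $d(x,y)$ be its value for Bernoulli distributions with means $x$ and $y$. Put
$$
I(H,P)=\inf\{D(H\|P^\theta):\ |\pi(P^\theta)-p|\le|\pi(P)-p|\}, \tag{2}
$$
$$
I(F)=I(F_{v'},F_v),\qquad I_0(F)=d(\pi_{v'},\,2p-\pi_v).
$$
If $v$ has no rival, set $I(F)=I_0(F)=\infty$.

**LEMMA 1.** *Let $G$ be regular, let $F\in\mathcal L(G)$, and suppose that $v$ has a rival.*

*(a) Every design with level $L$ on $\mathcal L(G)$ satisfies $\liminf E_F(N_{v'})/L(n)\ge1/I(F)$.*

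*(b) If the design also uses only the toxicity indicators, or has level $L$ on all regular scenarios, the bound holds with $I_0(F)$ in place of $I(F)$.*

*(c) We have $0<I_0(F)<I(F)<\infty$.*

Part (a) applies to designs that know $G$. We call a design *efficient* if it has level $L$ on the regular scenarios of $\mathcal L$ and $R_n(F)/L(n)\to1/I(F)$ at each of them. By (b) and (c), such a design is strictly better than any design of the same level based on dichotomized data, whenever $v$ has a rival. The same two parts show that it must fall below level $L$ somewhere outside $\mathcal L$.

### 2.2. The procedure

Fix $\lambda\ge1$. The value $\lambda=1$ will give efficiency, and larger values buy robustness. For $m\ge1$ define
$$
\ell_m=L\{\min(Km+K,\,n)\},\qquad \delta_m=\{L(Km+K)/m\}^{1/4}.
$$

Consider a dose $j$ with $m\ge1$ observations and a neighbour $k=j\pm1$ with $s$ observations. Write $\hat F_j,\hat F_k$ for their empirical distribution functions, $\hat\pi_j,\hat\pi_k$ for their toxicity rates, and $\|\cdot\|$ for the supremum norm. For $s\ge1$, set
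$$
\hat\Delta=|\hat\pi_j-p|+2\delta_m,\qquad \eta=s^{-1/3}+\delta_m,\qquad B=\lceil\eta^{-1/2}\rceil .
$$

For each $\theta=(a,b)$, transforming the observations at dose $j$ by $y\mapsto a+by$ gives a *virtual sample* for dose $k$, with empirical distribution $\hat F_j^\theta$. Call $\theta$ *competitive* if $|\pi(\hat F_j^\theta)-p|\le\hat\Delta$. These are the virtual samples under which dose $k$ could be at least as good as dose $j$. The identity transformation is always competitive.

Let $y_l$ be the $\lceil lm/B\rceil$th smallest observation at dose $j$, for $l=1,\ldots,B-1$. The points $a+by_l$ divide the line into $B$ cells, closed on the right and possibly empty. Let $x_l(\theta)$ be the proportion of the observations at dose $k$ in the $l$th cell, and put
$$
T(\theta)=\sum_{l=1}^Bx_l(\theta)\log\{Bx_l(\theta)\},\qquad T^*=\min\{T(\theta):\theta\text{ is competitive}\}.
$$
This is the multinomial likelihood ratio statistic on a growing partition (Hoeffding, 1965; Tusnády, 1977). It depends only on the ranks of the real sample within the virtual one, so it takes finitely many values.

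Dose $j$ *clears* dose $k$ if at least one of the following holds.

(C1) $(k-j)(\hat\pi_j-p)\ge-\delta_m$.

(C2) $s\ge1$, and $s\,d(\hat\pi_k,q)\ge\ell_m+2\log(s+1)$ for all $q\in(0,1)$ with $|q-p|\le\hat\Delta$.

(C3) $s\ge1$, and both
$$
(k-j)(\hat\pi_k-p)\ge0,\qquad \|\hat F_k-\hat F_j^\theta\|\le\eta\ \text{ for some }\theta, \tag{3}
$$
and
$$
sT^*\ge\lambda\ell_m+(B+2)\log(s+1)+2sB\delta_m. \tag{4}
$$

The first patient receives dose 1. Thereafter let $N_k$ denote the counts so far, with $N_{K+1}=0$, and define the *current dose*
$$
J=\min\{k:\ N_{k+1}=0\ \text{ or }\ \hat\pi_k+\hat\pi_{k+1}\ge2p\}.
$$
If $J$ has a neighbour $k\in\{1,\ldots,K\}$ that it does not clear, and $N_k\le N_J-2$, the next patient receives $k$. Otherwise the next patient receives $J$. By (C1), at most one neighbour is uncleared. After $n$ patients, a most frequently used dose is recommended.

We call this the *virtual sample design*. It never skips an untried dose, and it uses no information about $G$, $M$ or $\sigma$.

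### 2.3. The discrete barrier and the role of each rule

Always treating at $J$ would create a barrier: a few unlucky outcomes at a better dose could prevent that dose from ever being tried again (Cheung, 2010). The design therefore returns to a neighbour until there is evidence against it. Rule (C1) uses monotonicity, (C2) uses the toxicity indicators, and (C3) uses the measurements.

The shape of the noise can be learned at no cost because the allocation is very unbalanced. Nearly $n$ patients receive $v$, and they do not contribute to $R_n$. Only of order $L(n)$ receive the rival. At the resolution of the smaller sample, the larger one reveals $G$.

Requirement (3) is essential outside the model. If the two doses have different shapes, all virtual samples are eventually rejected. Inequality (4) alone would then treat lack of fit as evidence that dose $k$ is inferior.

## 3. DESIGN PROPERTIES

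**THEOREM 1.** *Let $F\in\mathcal L(G)$, where $G$ is any continuous distribution. The virtual sample design satisfies $e_n(F)=o[\exp\{-L(n)\}]$ and*
$$
\limsup_{n\to\infty}\frac{E_F(N_{v'})}{L(n)}\le\frac{\lambda}{I(F)},\qquad E_F(N_k)=o\{L(n)\}\quad(k\ne v,v'), \tag{5}
$$
*where references to $v'$ are omitted if $v$ has no rival. In particular, with $\lambda=1$ the design is efficient: for every regular $G$ it attains the bound of Lemma 1(a) for designs that know $G$.*

The upper bound needs no density, moment, symmetry or mean-variance assumption, and no steepness of the dose-toxicity curve. Regularity is used only to show that the bound cannot be improved.

The restriction $L(n)=o(n)$ is natural. The proof of Lemma 1(a) also applies to $L(n)=cn$ with $c>0$. Since $N_{v'}\le n$ and $I(F)$ can be arbitrarily small, no design has that level on all of $\mathcal L(G)$ for a regular $G$.

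## 4. ROBUSTNESS AND CALIBRATION

### 4.1. Robustness

Now let $F$ be any scenario. For $j\ne v$, let $\mathcal C_j$ be the set of copies $H$ of $F_j$ such that $(j'-j)\{\pi(H)-p\}>|\pi_j-p|$. If the data at $j'$ resemble such an $H$, the model appears to fit and dose $j$ appears to be correct. For regular $F$, define
$$
\rho_j=\inf_{H\in\mathcal C_j}\frac{D(H\|F_{j'})}{I(H,F_j)},\qquad \rho(F)=\min_{j\ne v}\rho_j, \tag{6}
$$
with $\inf\emptyset=\infty$. Informally, an efficient design abandons $j'$ after $L(n)/I(H,F_j)$ observations that resemble $H$, and each such observation has log probability cost $D(H\|F_{j'})$. Our main result shows that this is the only loss of error exponent that need be incurred.

**THEOREM 2.** *(a) At every scenario, the virtual sample design has $e_n(F)\to0$ and $R_n(F)/n\to0$.*

*(b) At every regular scenario, it satisfies*
$$
\liminf_{n\to\infty}\frac{-\log e_n(F)}{L(n)}\ge\min\{1,\lambda\rho(F)\}.
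$$
*If $L(n)/\log n\to\infty$, it also satisfies $\limsup R_n(F)/L(n)\le1/I_0(F)$ there.*

*(c) Consider any design that satisfies $e_n\to0$ and (5) at all regular scenarios in $\mathcal L$. At every regular scenario $F$,*
$$
\limsup_{n\to\infty}\frac{-\log e_n(F)}{L(n)}\le\lambda\rho(F).
$$
*In particular, every efficient design obeys this bound with $\lambda=1$.*

*(d) Let $L(n)=\log n$ and let $F$ be regular. The virtual sample design satisfies*
$$
\frac{\log\{1+R_n(F)\}}{\log n}\to\max\{0,\,1-\lambda\rho(F)\},
$$
*and no design as in (c) has a smaller limit inferior.*

Take $\lambda=1$. At each regular scenario, the virtual sample design either keeps its nominal level or has the largest error exponent that any efficient design can have there. Among efficient designs, therefore, protection against one kind of misspecification need not be traded for protection against another.

For $\lambda>1$, the comparison is with designs that meet the same bound at the rival and give only $o\{L(n)\}$ patients to the remaining doses. For efficient designs this last restriction is automatic.

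### 4.2. Calibration

**PROPOSITION 1.** *(a) For every regular scenario, $\rho(F)>0$.*

*(b) Let $F$ be regular, $j\ne v$ and $\mathcal C_j\ne\emptyset$. Suppose that $f_{j'}\le e^\varepsilon h'$ for some $\varepsilon\ge0$, where $h'$ is the density of a copy $H'$ of $F_j$ with $|\pi(H')-p|\le|\pi_j-p|$. Then*
$$
\rho_j\ge\frac{d_j}{d_j+\varepsilon},\qquad d_j=d(2p-\pi_j,\,\pi_{j'}).
$$
*In particular, $\rho(F)\ge1$ for regular $F\in\mathcal L$.*

*(c) The infimum of $\rho(F)$ over all regular scenarios is zero.*

Part (b) translates a bound on the departure from the model into a choice of $\lambda$. If its hypothesis holds for every $j\ne v$ with $\mathcal C_j\ne\emptyset$, then $\lambda\ge1+\varepsilon/\min_jd_j$ preserves the nominal level. By (c), no finite $\lambda$ protects against all departures. That guarantee requires the allocation of dichotomized data, as Lemma 1(b) shows.

## 5. APPLICATION TO NORMAL NOISE

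Cheung & Elkind (2010) studied a statin trial with $p=0.1$, in which the log liver enzyme values were well described by normal noise with dose-dependent variance. For normal noise the constant in Theorem 1 is explicit.

Let $z_1=\Phi^{-1}(1-\pi_{v'})$ and $z_2=\Phi^{-1}(1-2p+\pi_v)$. Consider a normal distribution with toxicity probability $1-\Phi(z)$ and standard deviation $1/\omega$ times that of $F_{v'}$. The divergence from $F_{v'}$ to it is
$$
-\log\omega+\{\omega^2-1+(z_1\omega-z)^2\}/2 .
$$
This is convex in $(\omega,z)$ and vanishes at $(1,z_1)$, so the minimum in (2) has $z=z_2$. Minimizing over $\omega$ gives
$$
I(F)=\frac{z_2^2-z_1z_2\omega}{2}-\log\omega,\qquad 
\omega=\frac{z_1z_2+\{z_1^2z_2^2+4(1+z_1^2)\}^{1/2}}{2(1+z_1^2)} .
$$

Table 1. *Information numbers for normal noise and $p=0.1$*

| $\pi_v$ | $\pi_{v'}$ | $I_0(F)$ | $I(F)$ | $I_0(F)/I(F)$ |
|---|---|---|---|---|
| 0.05 | 0.25 | 0.034 | 0.053 | 0.64 |
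| 0.08 | 0.30 | 0.115 | 0.185 | 0.62 |
| 0.12 | 0.02 | 0.034 | 0.071 | 0.48 |

The last column of Table 1 is the limiting ratio of $R_n$ for the virtual sample design with $\lambda=1$ to the lower bound for dichotomized data.

As $z_1$ and $z_2$ both tend to $z=\Phi^{-1}(1-p)$, a Taylor expansion shows that this ratio tends to $\Phi'(z)^2(1+z^2/2)/\{p(1-p)\}$, which is $0.623$ at $p=0.1$. Cheung & Elkind (2010, §6) obtained this number as a variance ratio under known normality. Here it is attained, as a ratio of numbers of misallocated patients, by a design that does not know that the noise is normal.

## 6. DISCUSSION

Under the criterion studied here, the advantage of a continuous endpoint comes from the assumption that doses share a shape. With that assumption, knowing the shape adds nothing to first order. Without it, a design that must keep its level everywhere can do no better than dichotomize. Theorem 2 gives the exact exchange between these two positions for regular scenarios.

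The results have limits. Convergence is not claimed to be uniform over scenarios. The sequences $\delta_m$, $\eta$ and $B$ were chosen to keep the proofs short, and they are far from calibrated for a trial of thirty patients. We make no claim about performance at that size, and the design does not prohibit escalation immediately after a toxicity. We have also left $M$ and $\sigma$ unrestricted apart from monotone toxicity; a known mean-variance relationship could lower the bound in Lemma 1.

## APPENDIX

### *Technical details*

Shifting the measurements preserves regularity, so take $t_0=0$. For the virtual sample design, generate an infinite independent sample from each $F_k$ in advance, and reveal its terms as dose $k$ is used. Clearing *at $(m,s)$* refers to the first $m$ terms at dose $j$ and the first $s$ terms at dose $k$.

We use five standard facts.

First, the empirical distribution of $m$ observations is more than $\delta$ from the true distribution, in supremum norm, with probability at most $2\exp(-2m\delta^2)$ (Massart, 1990). Let $A_{jm}$ be the event that this distance is at most $\delta_m$ at dose $j$. For $m\le n$ we have $\log m\le L(m)\le\ell_m\le L(n)$. Also $\delta_m\to0$ and $m\delta_m^2/\ell_m\ge\delta_m^{-2}$. Hence, uniformly in $n\ge m$,
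$$
\mathrm{pr}(A_{jm}^c)=O(e^{-3\ell_m})=O(m^{-3}). \tag{A1}
$$
On $A_{jm}$ we have $|F_j(y_l)-l/B|\le\delta_m$. So, for every $\theta$, the $F_j^\theta$-probabilities $u_l$ of the cells defining $T(\theta)$ satisfy
$$
|Bu_l-1|\le2B\delta_m. \tag{A2}
$$
Also on $A_{jm}$, every $\theta$ with $|\pi(F_j^\theta)-p|\le|\pi_j-p|$ is competitive.

Secondly, a binomial proportion from $s$ trials satisfies the Chernoff bound $\mathrm{pr}\{s\,d(\hat\pi,\pi)\ge z\}\le2e^{-z}$.

Thirdly, suppose that $s$ independent observations fall in $B$ fixed cells, each of probability at most $(1+\xi)/B$, and that the observed proportions are $x_l$. There are at most $(s+1)^B$ possible vectors $x$, and the multinomial coefficient of $x$ is at most $\exp(-s\sum x_l\log x_l)$. Therefore
$$
\mathrm{pr}\Big\{s\sum_lx_l\log(Bx_l)\ge z\Big\}\le(s+1)^Be^{-z+s\xi}. \tag{A3}
$$

Fourthly, $D$ is jointly lower semicontinuous under weak convergence (Posner, 1975), which we apply on the compact space $[-\infty,\infty]$. Grouping outcomes cannot increase $D$. In particular, for any set $U$,
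$$
D(H\|Q)\ge d\{H(U),Q(U)\}\ge H(U)\log\{1/Q(U)\}-\log2. \tag{A4}
$$

Fifthly, for any design, regular scenarios $F$ and $F^*$, and event $A$ determined by the trial, the chain rule and (A4) give
$$
\sum_kE_F(N_k)D(F_k\|F_k^*)\ge\mathrm{pr}_F(A)\log\{1/\mathrm{pr}_{F^*}(A)\}-\log2; \tag{A5}
$$
see Kaufmann et al. (2016, Lemma 1).

Finally, note that as $m,s\to\infty$ we have $B\to\infty$, $B\delta_m\to0$, $B\eta\log\eta\to0$ and $Bs^{-1}\log(s+1)\to0$. In all cases $T(\theta)\le\log B\le\log\lceil s^{1/6}\rceil$.

**LEMMA A1.** *For each $i$, let $\mu_i$ and $\hat H_i$ be distributions on the line. Partition the line into $B_i\to\infty$ intervals, with $\mu_i$-probabilities $u_{il}$ and $\hat H_i$-probabilities $x_{il}$. Suppose that $\max_l|B_iu_{il}-1|\to0$, and that $\hat H_i\to H$ and $\mu_i\to\mu$ weakly on $[-\infty,\infty]$. Then*
$$
\liminf_i\sum_lx_{il}\log(B_ix_{il})\ge D(H\|\mu).
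$$

*Proof.* Call the sum $T_i$. We may pass to a subsequence on which $T_i$ converges to a finite limit. Each summand is at least $-1/(eB_i)$, so each is at most $T_i+1/e$. As $B_i\to\infty$, it follows that $\max_lx_{il}\to0$.

Let $H_i$ have density $x_{il}/u_{il}$ with respect to $\mu_i$ on the $l$th interval. It agrees with $\hat H_i$ on every interval of the partition, so $\|H_i-\hat H_i\|\le\max_lx_{il}$, and $H_i\to H$ weakly. Moreover,
$$
D(H_i\|\mu_i)=\sum_lx_{il}\log(x_{il}/u_{il})=T_i+o(1).
$$
Lower semicontinuity completes the proof. $\square$

**LEMMA A2.** *Let $P$ be continuous, and write $c=a/b$ for $\theta=(a,b)$.*

*(a) If $\theta_i$ has no limit point in $\mathbb R\times(0,\infty)$, every weak limit point of $P^{\theta_i}$ on $[-\infty,\infty]$ is carried by at most two points.*

*(b) If $P$ and $Q$ are components of a regular scenario, or copies of one regular distribution, then $D(P^\theta\|Q)$ is finite and continuous in $\theta$.*

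*(c) If $P$ is regular, then $I(P^\theta,P)=\iota(c)$ for a finite upper semicontinuous function $\iota$, and $\iota(c)\le\log|c|+O(1)$ as $|c|\to\infty$.*

*(d) Let $0<\varepsilon<1$, choose $z>0$ with $P([-z,z])\ge1-\varepsilon$, and put $U_\theta=[a-zb,a+zb]$. If $Q$ has a density $q$ with $|y|q(y)\le C$, and $|c|\ge2z$, then $P^\theta(U_\theta)\ge1-\varepsilon$ and $Q(U_\theta)\le4zC/|c|$. Hence $D(P^\theta\|Q)\ge(1-\varepsilon)\log|c|-O(1)$ as $|c|\to\infty$, uniformly over such $Q$.*

*Proof.* For (a), pass to a subsequence on which $a_i$ and $b_i$ have extended limits. If $b_i\to\infty$, uniform continuity of $P$ shows that the mass of every bounded interval tends to zero. Otherwise $b_i\to0$ or $|a_i|\to\infty$, and the limit is a point mass.

For (b), let $f$ and $q$ be the densities. Then
$$
D(P^\theta\|Q)=-\log b+\int\log f\,dP-\int\log q(a+by)\,dP(y), \tag{A6}
$$
and (1) permits dominated convergence.

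For (c), multiplying the measurement by a positive constant preserves divergences and toxicity probabilities, and permutes the copies of $P$. Thus $I(P^\theta,P)$ depends only on $c$. By (b) it is an infimum of finite continuous functions of $c$. Since $P$ itself satisfies the constraint in (2), we may bound $\iota(c)$ by (A6) with $Q=P$, $a=\mathrm{sign}(c)$ and $b=1/|c|$. Condition (1) bounds the last integral uniformly for $|c|\ge1$.

For (d), the interval $U_\theta$ has length $2zb$, and $|y|\ge|a|/2$ on it. The last assertion follows from (A4). $\square$

*Proof of Lemma 1.* Obtain $F^*$ from $F$ by replacing $F_{v'}$ with a copy $H'$ of $G$ such that $|\pi(H')-p|<|\pi_v-p|$. Then $\pi(H')$ lies strictly between $\pi_v$ and $\pi_{v'}$, so $F^*\in\mathcal L(G)$, and its maximum tolerated dose is $v'$. Applying (A5) to $A=\{\hat v=v\}$ gives
$$
E_F(N_{v'})D(F_{v'}\|H')\ge\{1-o(1)\}L(n).
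$$
The toxicity probability of a copy is continuous and strictly increasing in its location. Thus every copy allowed in (2) is a limit of such $H'$. By Lemma A2(b) and invariance of $D$ under a common affine map, $D(F_{v'}\|H')$ is continuous in the parameters of $H'$. This proves (a).

For a design that uses only indicators, (A5) holds with Bernoulli divergences. Letting $\pi(H')\to2p-\pi_v$ proves the first case of (b).

For the second case, fix $q$ strictly between $\pi_v$ and $2p-\pi_v$. Consider the step function equal to $q/\pi_{v'}$ for $y>0$ and to $(1-q)/(1-\pi_{v'})$ for $y\le0$. Interpolate it linearly over a short interval about zero, multiply by $f_{v'}$, and normalize to obtain $H'$. The weight is continuous and lies between positive constants, so $F^*$ is regular. As the interval shrinks, $\pi(H')\to q$ and $D(F_{v'}\|H')\to d(\pi_{v'},q)$. Apply (A5) and let $q\to2p-\pi_v$.

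For (c), uniqueness of $v$ gives $I_0(F)>0$, and Lemma A2(c) gives $I(F)<\infty$. By Lemma A2(a) and lower semicontinuity, the infimum defining $I(F)$ is attained at some copy $H'$. Then
$$
D(F_{v'}\|H')\ge d\{\pi_{v'},\pi(H')\}\ge I_0(F).
$$
Equality in the first step would make the density ratio constant on each side of zero. The ratio is continuous, so it would equal one everywhere. This contradicts $\pi(H')\ne\pi_{v'}$. $\square$

The next lemma reduces the adaptive trial to statements about samples of fixed sizes. For $j\ne v$, let $\mathcal E_{jm}$ be the event that $j$ clears $j'$ at $(m,s)$ for some $s\ge0$. For a neighbour $k$ of $v$, let $S_k$ be the number of integers $s\ge0$ such that $v$ fails to clear $k$ at $(m,s)$ for some $m$ with $s+2\le m\le n$. For other $k\ne v$, put $S_k=0$. Let $m_n=\lceil n/K\rceil-1$, so that $\ell_{m_n}=L(n)$.

**LEMMA A3.** *For each scenario there are constants $C,\kappa>0$ such that, for all $n>K$ and $k\ne v$,*
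$$
e_n\le Ce^{-\kappa n}+\sum_{j\ne v}\mathrm{pr}(\mathcal E_{jm_n}),\qquad 
E(N_k)\le E(S_k)+C+\sum_{j\ne v}\sum_{m\le n}\mathrm{pr}(\mathcal E_{jm}).
$$

*Proof.* The quantity $\pi_k+\pi_{k+1}-2p$ is negative for $k<v$ and positive for $v\le k<K$. Let $2\gamma$ be its smallest absolute value. Let $\tau$ be the smallest positive integer such that, at every dose, the toxicity rate of the first $s$ terms differs from its mean by less than $\gamma$ for all $s\ge\tau$. Hoeffding's inequality gives $\mathrm{pr}(\tau>m)\le2K\sum_{s\ge m}e^{-2s\gamma^2}$. By the definition of $J$, at every moment of the trial,
$$
J\ne v\quad\Longrightarrow\quad\min(N_J,N_{J'})<\tau. \tag{A7}
$$

Suppose that a dose $j\ne v$ is assigned when $N_j=m>\tau$ and $N_{j'}<\tau$. If $J\ne j$, then $J$ is a neighbour of $j$ with $N_J\ge m+2$, and so $J\ne j'$. Then $J$ lies on the far side of $j$ from $v$ and has rival $j$, which contradicts (A7). Hence $J=j$. Since $N_{j'}\le m-2$ and $j'$ was not assigned, $j'$ is cleared. Thus $\mathcal E_{jm}$ occurs.

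Let $W_j$ be the largest value of $N_j$ reached while $N_{j'}<\tau$, and put $W=\max(\tau+1,\max_{j\ne v}W_j)$. We have shown that $\mathcal E_{jm}$ occurs whenever $\tau<m<W_j$. Therefore
$$
W\le\tau+1+\sum_{j\ne v}\sum_{m\le n}1(\mathcal E_{jm}),\qquad 
\{W>m_n\}\subset\{\tau\ge m_n\}\cup\bigcup_{j\ne v}\mathcal E_{jm_n}. \tag{A8}
$$

Consider an assignment made when $J\ne v$. If dose $J$ is assigned, (A7) shows that its new count is at most $\max(\tau,W_J)\le W$. If a neighbour is assigned, its new count is below $N_J$, which is at most $W$. The first assignment of the trial also leaves a count at most $W$.

Now consider an assignment to $k\ne v$ made when $J=v$. The old count of $k$ is one of the integers counted by $S_k$, and the new count is below $N_v$.

It follows that $N_k\le W+S_k$ at the end of the trial. It also follows that, if $\hat v\ne v$, the last assignment to $\hat v$ was not made when $J=v$. In that case $W\ge N_{\hat v}\ge n/K>m_n$. Both assertions now follow from (A8). $\square$

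**LEMMA A4.** *If a neighbour $k$ of $v$ is not its rival, then $E(S_k)=O(1)$. For the rival, $\limsup E(S_{v'})/L(n)\le1/I_0(F)$. If $F\in\mathcal L$, this limit superior is also at most $\lambda/I(F)$.*

*Proof.* Fix a neighbour $k$. Call $s\ge1$ good if $A_{vm}$ holds for all $m\ge s$, and the first $s$ terms at dose $k$ satisfy $\|\hat F_k-F_k\|\le s^{-1/3}$. By (A1), the expected number of $s$ that are not good is at most
$$
\sum_mm\,\mathrm{pr}(A_{vm}^c)+\sum_s2\exp(-2s^{1/3})<\infty .
$$
It therefore suffices to count good $s$.

If $k$ is not the rival, then $(k-v)(\pi_v-p)\ge0$. So (C1) holds for every good $s$ and every $m\ge s$.

Let $k=v'$. Consider any sequence of datasets with $s$ good and $m\ge s\to\infty$. Along it, $\hat\pi_k\to\pi_k$ and $\hat\Delta\to|\pi_v-p|$. The infimum of $d(\hat\pi_k,q)$ in (C2) thus tends to $I_0(F)$. Hence, for each $I'\in(0,I_0(F))$, there is a nonrandom $s_0$ such that (C2) holds whenever $s$ is good and $n\ge m\ge s\ge\max\{s_0,L(n)/I'\}$. This proves the second assertion.

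Suppose now that $F_k=F_v^{\theta_0}$. Along any such sequence, (3) eventually holds with $\theta=\theta_0$. We claim also that $\liminf T^*\ge I(F)$.

Choose competitive $\theta_i$ attaining $T^*$. From any subsequence, extract a further one on which $F_v^{\theta_i}$ converges weakly to some $\mu$, and on which $\theta_i$ either converges in $\mathbb R\times(0,\infty)$ or has no limit point there. By (A2) and Lemma A1, $\liminf T^*\ge D(F_k\|\mu)$. In the first case $\mu$ is a copy with $|\pi(\mu)-p|\le|\pi_v-p|$, so this divergence is at least $I(F)$. In the second case it is infinite by Lemma A2(a). The claim follows.

The last two terms in (4) are $o(s)$. So, for each $I'\in(0,I(F))$, there is a nonrandom $s_0$ such that (C3) holds whenever $s$ is good and $n\ge m\ge s\ge\max\{s_0,\lambda L(n)/I'\}$. Letting $I'\uparrow I(F)$ completes the proof. $\square$

**LEMMA A5.** *Let $j\ne v$. The following hold as $m\to\infty$, uniformly in $n\ge m$.*

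*(a) If $F_{j'}$ is a copy of $F_j$, then $\mathrm{pr}(\mathcal E_{jm})=o(e^{-\ell_m})$.*

*(b) At every scenario, $\mathrm{pr}(\mathcal E_{jm})\to0$.*

*(c) If $F$ is regular and $0<r<\min(1,\lambda\rho_j)$, then $\mathrm{pr}(\mathcal E_{jm})=O(e^{-r\ell_m})$.*

*Proof.* Write $k=j'$, $P=F_j$ and $Q=F_k$. By (A1), we may work on $A_{jm}$. On this event (C1) fails once $2\delta_m<|\pi_j-p|$.

Since $d(\hat\pi_k,p)$ is bounded, $T^*\le\log\lceil s^{1/6}\rceil$ and $\ell_m\ge\log m$, both (C2) and (C3) require $s\ge s_m$ for a nonrandom sequence $s_m\to\infty$.

The value $q=\pi_k$ is among those considered in (C2). By the Chernoff bound, the probability that $A_{jm}$ holds and (C2) holds for some $s$ is at most
$$
2e^{-\ell_m}\sum_{s\ge s_m}(s+1)^{-2}=o(e^{-\ell_m}).
$$
It remains to treat (C3).

For (a), let $Q=P^{\theta_0}$. Then $\theta_0$ is competitive, so $T(\theta_0)\ge T^*$. Condition on the sample at dose $j$. By (A2) and (A3), inequality (4) has conditional probability at most $e^{-\lambda\ell_m}(s+1)^{-2}$. Summing over $s\ge s_m$ proves (a).

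For (b) and (c), we may now assume that $Q$ is not a copy of $P$. Lemma A2(a) then gives $\kappa_0=\inf_\theta\|Q-P^\theta\|>0$. On $A_{jm}$, requirement (3) provides a copy $H$ of $P$ with
$$
\|\hat F_k-H\|\le2\eta. \tag{A9}
$$
Thus $\|\hat F_k-Q\|\ge\kappa_0-2\eta$. By the Glivenko–Cantelli theorem, the probability that this happens for some $s\ge s_m$ tends to zero. This proves (b).

For (c), put $\rho'=r/\lambda$, so that $\rho'<\min(1,\rho_j)$. Partition the line into $B'=\lceil s^{1/2}\rceil$ intervals of equal $Q$-probability. Let $x_l'$ be their probabilities under $\hat F_k$, and put $\Psi=\sum_lx_l'\log(B'x_l')$. We claim that there is $\kappa_1>0$ such that, for all sufficiently large $m$ and $s$, every dataset satisfying $A_{jm}$ and (3) has
$$
\Psi\ge\rho'T^*+\kappa_1. \tag{A10}
$$
Given the claim, (C3) implies $s\Psi\ge r\ell_m+\kappa_1s$. By (A3) with $\xi=0$, the probability that this occurs for some $s$ is at most
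$$
e^{-r\ell_m}\sum_s(s+1)^{\lceil s^{1/2}\rceil}e^{-\kappa_1s}=O(e^{-r\ell_m}),
$$
which proves (c).

To prove the claim, we first bound $T^*$. Take $H$ from (A9), and any $\theta$ with $|\pi(P^\theta)-p|\le|\pi_j-p|$. This $\theta$ is competitive. Let $h_l$ be the $H$-probabilities of its cells, so that $|x_l(\theta)-h_l|\le4\eta$. For $x,y\in[0,1]$ with $|x-y|\le z\le1/e$, we have $|x\log x-y\log y|\le z\log(1/z)$. Using this, then (A2) and the grouping inequality, we get
$$
T(\theta)\le\sum_lh_l\log(Bh_l)+4B\eta\log\frac1{4\eta}
\le D(H\|P^\theta)+2B\delta_m+4B\eta\log\frac1{4\eta}.
$$
Taking the infimum over $\theta$ gives, uniformly over the datasets in question,
$$
T^*\le I(H,P)+o(1). \tag{A11}
$$

Suppose that the claim is false. Then there is a sequence of such datasets, with $m,s\to\infty$, along which $\limsup(\Psi-\rho'T^*)\le0$. Write $H_i=P^{\theta_i}$ for the copies in (A9), with $\theta_i=(a_i,b_i)$ and $c_i=a_i/b_i$. After passing to a subsequence, one of three cases holds.

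*Case 1: $\theta_i$ converges in $\mathbb R\times(0,\infty)$.* Then $\hat F_k$ converges uniformly to a copy $H$. Lemma A1 gives $\liminf\Psi\ge D(H\|Q)$, while (A11) and Lemma A2(c) give $\limsup T^*\le I(H,P)$.

If $I(H,P)=0$, then $D(H\|Q)>0=\rho'I(H,P)$, because $Q$ is not a copy. If $I(H,P)>0$, then $|\pi(H)-p|>|\pi_j-p|$. The sign requirement in (3) then puts $H$ in $\mathcal C_j$, so $D(H\|Q)\ge\rho_jI(H,P)>\rho'I(H,P)$. In either event $\liminf(\Psi-\rho'T^*)>0$.

*Case 2: $\theta_i$ has no limit point, and $c_i$ is bounded.* Then $T^*$ is bounded, by (A11) and Lemma A2(c). By Lemma A2(a) and (A9), along a further subsequence $\hat F_k$ converges weakly to a distribution carried by at most two points. Its divergence from $Q$ is infinite, so Lemma A1 gives $\Psi\to\infty$.

*Case 3: $|c_i|\to\infty$.* Put $w_i=\min(|c_i|,B')$, which tends to infinity. By (A11), Lemma A2(c) and $T^*\le\log B\le\log B'$,
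$$
T^*\le\log w_i+O(1).
$$
Choose $\varepsilon>0$ with $1-2\varepsilon>\rho'$. Let $U$ be the union of those of the $B'$ intervals that meet the interval $U_{\theta_i}$ of Lemma A2(d). Then
$$
Q(U)\le Q(U_{\theta_i})+2/B'=O(1/w_i),\qquad \hat F_k(U)\ge1-\varepsilon-4\eta .
$$
Applying (A4) to the two vectors of cell probabilities gives $\Psi\ge(1-2\varepsilon)\log w_i-O(1)$. Hence $\Psi-\rho'T^*\to\infty$.

Each case gives a contradiction, so (A10) holds. $\square$

*Proof of Theorem 1.* Lemma A5(a) applies to every $j\ne v$. Since $\ell_{m_n}=L(n)=o(n)$, Lemma A3 gives $e_n=o[\exp\{-L(n)\}]$. Since $\ell_m\ge\log m$, we also have $\sum_{m\le n}\mathrm{pr}(\mathcal E_{jm})=o(\log n)$. Lemmas A3 and A4 now give (5). For $\lambda=1$ and regular $G$, Lemma 1(a) supplies the matching lower bound when $v$ has a rival. If $v$ has no rival, (5) gives $R_n/L(n)\to0$. $\square$

*Proof of Proposition 1.* For $H\in\mathcal C_j$, the number $2p-\pi_j$ lies strictly between $\pi_{j'}$ and $\pi(H)$. Thus (A4) gives $D(H\|F_{j'})\ge d_j>0$. It also gives $I(H,F_j)>0$, so the ratios in (6) are well defined.

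Write $H=F_j^{(a,b)}$ and $c=a/b$. By Lemma A2(c) and Lemma A2(d) with $\varepsilon=1/2$, the ratio in (6) exceeds $1/4$ for all sufficiently large $|c|$. For bounded $c$, its denominator is bounded and its numerator is at least $d_j$. This proves (a).

Under the assumptions of (b), $I(H,F_j)\le D(H\|H')\le D(H\|F_{j'})+\varepsilon$. The bound follows because $x/(x+\varepsilon)$ is nondecreasing in $x>0$. For $F\in\mathcal L$, take $H'=F_{j'}$ and $\varepsilon=0$.

For (c), take a regular $F_1=P$ with density $f$, such that $\pi_1<p$ and $2p-\pi_1<1$. Let $F_3,\ldots,F_K$ be copies of $P$ with increasing toxicity probabilities above $2p-\pi_1$. Let $H=P^{(c,1)}$, with $c$ so large that $\pi(H)>2p-\pi_1$. Reweight $H$ as in the proof of Lemma 1(b) to obtain $F_2$ with $|\pi_2-p|<p-\pi_1$ and
$$
D(H\|F_2)\le d\{\pi(H),p\}+1\le\log(1/p)+1.
$$
This scenario is regular, with $v=2$ and $H\in\mathcal C_1$.

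The copies $P^{(a',b')}$ allowed in (2) have toxicity probabilities in $[\pi_1,2p-\pi_1]\subset(0,1)$, so $c'=a'/b'$ is bounded over them. At $y=a'+b'u$, their densities $h'$ satisfy $|y|h'(y)=|c'+u|f(u)$, which is therefore uniformly bounded. Lemma A2(d) gives $I(H,P)\to\infty$ as $c\to\infty$. Hence $\rho_1\to0$. $\square$

*Proof of Theorem 2.* For (a), Lemmas A3 and A5(b) give $e_n\to0$ and $\sum_{m\le n}\mathrm{pr}(\mathcal E_{jm})=o(n)$. Lemma A4 gives $E(S_k)=O\{L(n)\}=o(n)$. Hence $R_n=o(n)$.

For (b), fix $0<r<\min\{1,\lambda\rho(F)\}$, which is possible by Proposition 1(a). Lemmas A3, A4 and A5(c) give
$$
e_n=O\{e^{-rL(n)}\},\qquad 
R_n\le\Big\{\frac1{I_0(F)}+o(1)\Big\}L(n)+O\Big\{\sum_{m\le n}e^{-rL(m)}\Big\}. \tag{A12}
$$
Letting $r$ increase proves the first assertion. If $L(n)/\log n\to\infty$, the sum is bounded, which proves the second.

For (c), fix $j\ne v$ and $H\in\mathcal C_j$. If there is no such pair, then $\rho(F)=\infty$ and there is nothing to prove. Define $F^*$ by $F_j^*=F_j$ and $F_{j'}^*=H$, taking the other components to be copies of $F_j$ that make the toxicity probabilities strictly increasing. Then $F^*$ is a regular scenario in $\mathcal L$. Its maximum tolerated dose is $j$, with rival $j'$, and $I(F^*)=I(H,F_j)$.

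Every $D(F_k^*\|F_k)$ is finite by Lemma A2(b), and it is zero for $k=j$. By (5) at $F^*$,
$$
\sum_kE_{F^*}(N_k)D(F_k^*\|F_k)\le\Big\{\frac{\lambda D(H\|F_{j'})}{I(H,F_j)}+o(1)\Big\}L(n).
$$
Apply (A5) with the roles of $F$ and $F^*$ exchanged. For any events $A_n$ with $\mathrm{pr}_{F^*}(A_n)\to1$, it yields
$$
\limsup_{n\to\infty}\frac{-\log\mathrm{pr}_F(A_n)}{L(n)}\le\frac{\lambda D(H\|F_{j'})}{I(H,F_j)}. \tag{A13}
$$
Take $A_n=\{\hat v=j\}$, and then the infimum over $H$ and $j$. This proves the bound. An efficient design satisfies (5) with $\lambda=1$, because by Lemma 1(a) the rival alone accounts for its whole first-order allocation away from the maximum tolerated dose.

For (d), the upper bound follows from (A12), which now gives $R_n=O(n^{1-r})$ for every $0<r<\min\{1,\lambda\rho(F)\}$. For the lower bound, consider any design as in (c); by Theorem 1 this includes the virtual sample design. By (5) and Markov's inequality, $A_n=\{N_j\ge n/2\}$ has $F^*$-probability tending to one. Since $R_n(F)\ge(n/2)\,\mathrm{pr}_F(A_n)$, inequality (A13) gives
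$$
\liminf_{n\to\infty}\frac{\log\{1+R_n(F)\}}{\log n}\ge1-\lambda\rho(F).
$$
The left-hand side is also nonnegative, which completes the proof. $\square$

## REFERENCES

AZIZ, M., KAUFMANN, E. & RIVIERE, M.-K. (2021). On multi-armed bandit designs for dose-finding clinical trials. *J. Mach. Learn. Res.* **22**(14), 1–38.

AZRIEL, D., MANDEL, M. & RINOTT, Y. (2011). The treatment versus experimentation dilemma in dose finding studies. *J. Statist. Plan. Inference* **141**, 2759–68.

BARANSI, A., MAILLARD, O.-A. & MANNOR, S. (2014). Sub-sampling for multi-armed bandits. In *Machine Learning and Knowledge Discovery in Databases*, pp. 115–31. Berlin: Springer.

BICKEL, P. J. (1982). On adaptive estimation. *Ann. Statist.* **10**, 647–71.

BURNETAS, A. N. & KATEHAKIS, M. N. (1996). Optimal adaptive policies for sequential allocation problems. *Adv. Appl. Math.* **17**, 122–42.

CHAN, H. P. (2020). The multi-armed bandit problem: an efficient nonparametric solution. *Ann. Statist.* **48**, 346–73.

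CHESHIRE, J., MÉNARD, P. & CARPENTIER, A. (2021). Problem dependent view on structured thresholding bandit problems. In *Proc. 38th Int. Conf. Mach. Learn.* arXiv:2106.10166.

CHEUNG, Y. K. (2010). Stochastic approximation and modern model-based designs for dose-finding clinical trials. *Statist. Sci.* **25**, 191–201.

CHEUNG, Y. K. & ELKIND, M. S. V. (2010). Stochastic approximation with virtual observations for dose-finding on discrete levels. *Biometrika* **97**, 109–21.

FAN, L. & GLYNN, P. W. (2021). The fragility of optimized bandit algorithms. arXiv:2109.13595.

GARIVIER, A., MÉNARD, P. & ROSSI, L. (2017). Thresholding bandit for dose-ranging: the impact of monotonicity. arXiv:1711.04454.

GRAVES, T. L. & LAI, T. L. (1997). Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.* **35**, 715–43.

HOEFFDING, W. (1965). Asymptotically optimal tests for multinomial distributions. *Ann. Math. Statist.* **36**, 369–401.

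KAUFMANN, E., CAPPÉ, O. & GARIVIER, A. (2016). On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res.* **17**(1), 1–42.

LAI, T. L. & ROBBINS, H. (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* **6**, 4–22.

LEE, S. Y. (2026). Learning the maximum tolerated dose for continuous toxicity via monotone Bayesian trees. arXiv:2609.30190.

MASSART, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Prob.* **18**, 1269–83.

MOZGUNOV, P., JAKI, T. & PAOLETTI, X. (2020). A benchmark for dose finding studies with continuous outcomes. *Biostatistics* **21**, 189–201.

O'QUIGLEY, J., PEPE, M. & FISHER, L. (1990). Continual reassessment method: a practical design for phase I clinical trials in cancer. *Biometrics* **46**, 33–48.

POSNER, E. C. (1975). Random coding strategies for minimum entropy. *IEEE Trans. Info. Theory* **21**, 388–91.

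TUSNÁDY, G. (1977). On asymptotically optimal tests. *Ann. Statist.* **5**, 385–93.
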